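# Randomization-based models for multitiered experiments: estimation with unknown spectral components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bailey and Brien obtained the best linear unbiased estimators of treatment effects, and their variances, for a structure-balanced chain of two randomizations with known spectral components of variance. For normal responses and an arbitrary chain, we determine when the same precision can be attained without knowing the components. The minimax distance from the known-variance estimator lies between constant multiples of $\Delta$ and $\Delta\log(e/\Delta)$, where $\Delta$ is an explicit index of the design. The constants depend only on the number of strata, and neither structure balance nor estimability of the components is required. In some standard designs the new estimator succeeds while REML followed by generalized least squares fails.

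## 1. Introduction

Bailey and Brien [1], building on Nelder [14], Houtman and Speed [8] and Wood, Williams and Speed [20], derive the variance matrix of a multitiered experiment from the groups used to randomize it. Their main estimation result, in Section 9 of [1], gives the generalized least squares (GLS) estimator of a treatment effect and its variance. It assumes that there are two randomizations, that the second design is equireplicate, that both designs are structure balanced, and that the spectral components are known. When the components are unknown, they recommend REML [15] followed by GLS. They also point out that some components may be inestimable. Brien [3] discusses nonorthogonal multiphase designs further.

The effect of estimating the weights has been studied in two ways. Kackar and Harville [11] and Rothenberg [16] gave second-order approximations, and Jiang [9] gave conditions for the consistency of REML. These results concern regular situations, in which the components can be estimated. Finite-sample comparisons go back to Graybill and Deal [4]. Toyooka and Kariya [19] and Kurata and Kariya [12] bounded the variance of particular two-stage estimators relative to that of GLS, with applications to heteroscedastic and other regression models. Guerre and Wang [5] and Han, Shetty and Shkrob [7] have recently studied the combination of many estimates with unknown variances. We know of no earlier condition that is necessary and sufficient for GLS to be matched uniformly over the components, for multitiered experiments or for general variance-components models. We give one here, with finite-sample bounds, under normality and without the four assumptions above.

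Section 2 sets out the model. Section 3 defines the index and states the main results, and Section 4 evaluates the index in examples. Section 5 constructs weights that serve many values of the components at once. These give the estimator in Section 6. Section 7 proves the lower bounds. Section 8 treats chains that are nearly structure balanced, and Section 9 discusses limitations.

## 2. Randomization-based models

### 2.1. The model for a chain of randomizations

Treatments are randomized to a set $\Omega_p$, which is randomized to $\Omega_{p-1}$, and so on down to the set $\Omega_1$ of observational units. Let $X_i$ be the $\Omega_1\times\Omega_i$ design matrix, so that $X_1=I$. Let $\mathcal P_i$ be the set of stratum projectors of the transitive stratifiable group acting on $\Omega_i$.

By Sections 2 and 10 of [1], the response vector $Y$ has expectation $\mu$ in the treatment subspace $\mathcal T$, and its variance matrix is $\sum_i\sum_{P\in\mathcal P_i}\xi_PX_iPX_i'$. Numbering all the strata from $1$ to $k$, we write this as
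$$
V_\xi=\sum_{j=1}^k\xi_jV_j,\qquad \xi\in(0,\infty)^k .
$$
Each $V_j$ is positive semidefinite, and their sum is positive definite. We assume that $Y$ is multivariate normal, as [1] does for inference. Sections 5–7 use no other property of the $V_j$ or of $\mathcal T$.

### 2.2. Estimation when the components are known

Fix a nonzero $c$ in $\mathcal T$, and put $\tau_c=c'\mu$. The linear unbiased estimators of $\tau_c$ are $a'Y$ for $a$ in $\mathcal A=c+\mathcal T^\perp$. Let $a_\xi$ minimize $a'V_\xi a$ over $\mathcal A$, and let $v_\xi$, also written $v(\xi)$, be the minimum. Then $T_\xi=a_\xi'Y$ is the GLS estimator, and $v_\xi$ is its variance.

In the setting and notation of Section 9 of [1], if $c$ lies in the treatment source $R$, then $v_\xi=\|c\|^2/\theta_R$, where
$$
\theta_R=\sum_Q\lambda_{QR}\Bigl\{r\eta_Q+\Bigl(\sum_P\lambda_{PQ}/\xi_P\Bigr)^{-1}\Bigr\}^{-1}.
$$

Let the columns of $K$ be a basis of $\mathcal T^\perp$. The residual vector $K'Y$ has variance matrix $\Sigma_\xi=K'V_\xi K$ and density $p_\xi$. Put $M_\xi=K\Sigma_\xi^{-1}K'$. Then $M_\xi V_\xi M_\xi=M_\xi\le V_\xi^{-1}$. Also $K'V_\xi a_\xi=0$, so $T_\xi$ is independent of $K'Y$. It follows that, for $a$ in $\mathcal A$ and any second value $\zeta$ of the components,
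$$
a'V_\xi a=v_\xi+(a-a_\xi)'V_\xi(a-a_\xi),\tag{1}
$$
$$
a_\zeta-a_\xi=-M_\zeta(V_\zeta-V_\xi)a_\xi.\tag{2}
$$

## 3. The cost of not knowing the spectral components

### 3.1. Measuring the cost

For any estimator $T$, linear or not, put
$$
\mathcal L(T)=\sup_{\mu,\xi}\mathrm E\min\{(T-T_\xi)^2/v_\xi,\ 1\},\qquad \mathcal L^*=\inf_T\mathcal L(T).
$$
If $T$ is unbiased and $T-T_\xi$ depends only on $K'Y$, then the expectation without truncation is $\mathrm{Var}(T)/v_\xi-1$. Example 1 shows why truncation is needed. Result (M.b) below shows that the resulting condition does not depend on this choice of loss.

### 3.2. The index

For $h$ in $\mathbb R^k$, put $H=\sum_jh_j\xi_jV_j$. This is the change in $V_\xi$ when each $\xi_j$ is multiplied by $1+h_j$. Define symmetric $k\times k$ matrices $F_\xi$ and $A_\xi$ by
$$
h'F_\xi h=\tfrac12\operatorname{trace}(M_\xi HM_\xi H),\qquad h'A_\xi h=a_\xi'HM_\xi Ha_\xi/v_\xi .
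$$
Thus $F_\xi$ is the REML information for the logarithms of the components. By (2), $h'A_\xi h$ is the variance of the derivative of $T_\xi$ in the direction $h$, divided by $v_\xi$. The *index* of the design for $c$ is
$$
\Delta=\sup_\xi\operatorname{trace}\{A_\xi(F_\xi+I)^{-1}\}.
$$

With $F_\xi$ in place of $F_\xi+I$, the trace is the relative correction of Kackar and Harville [11]. Adding $I$ allows for components that are inestimable or close to zero.

Since $\xi_jV_j\le V_\xi$, the $j$th diagonal entry of $A_\xi$ is at most $\xi_ja_\xi'V_ja_\xi/v_\xi$. Hence $0\le\Delta\le1$. Moreover, for all $\xi$ and $h$,
$$
h'A_\xi h\le\Delta\,(h'F_\xi h+\|h\|^2).\tag{3}
$$
If every $A_\xi$ has rank at most one, then $\Delta$ is the smallest constant for which (3) holds.

### 3.3. Main results

Throughout, $C_k$ denotes a constant depending only on $k$, whose value may change between occurrences. The following hold.

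**(M.a)** For every chain of randomizations and every $c$,
$$
\frac{\Delta}{10^5k}\ \le\ \mathcal L^*\ \le\ C_k\,\Delta\log\frac e\Delta ,
$$
where the right-hand side is zero if $\Delta=0$. The estimator of Section 6.2 satisfies the upper bound.

**(M.b)** Consider any sequence of experiments and effects with $k$ bounded. There are estimators for which $(T-\tau_c)/\sqrt{v_\xi}$ converges in distribution to the standard normal, uniformly in $\mu$ and $\xi$, if and only if $\Delta\to0$.

**(M.c)** Neither order in (M.a) can be improved for the models of Section 2.1 with general $V_j$ and $\mathcal T$. There are sequences with $k$ fixed and $\Delta\to0$ for which $\mathcal L^*\asymp\Delta$, and others for which $\mathcal L^*\asymp\Delta\log(e/\Delta)$.

The last result needs two definitions. Suppose that each $\Omega_i$ with $i>1$ is equally replicated in $\Omega_{i-1}$. As in [1], regard its strata as subspaces of $\mathbb R^{\Omega_1}$; they may be refined into pseudosources. Put $\mathcal U_i=\operatorname{Im}X_i$ and $\mathcal U_{p+1}=\mathcal T$, and let $I_i$ be the orthogonal projector onto $\mathcal U_i$.

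The number of *Residual degrees of freedom* of $P$ in $\mathcal P_i$ is $\dim(\operatorname{Im}P\cap\mathcal U_{i+1}^\perp)$. Call the chain *balanced within a factor $\omega$* if, for $i<p$ and $P$ in $\mathcal P_i$, there are $\lambda_{PQ}\ge0$ such that
$$
\omega^{-1}\sum_{Q\in\mathcal P_{i+1}}\lambda_{PQ}Q\ \le\ I_{i+1}PI_{i+1}\ \le\ \omega\sum_{Q\in\mathcal P_{i+1}}\lambda_{PQ}Q.\tag{4}
$$
The case $\omega=1$ is structure balance of the later phases. No balance is required of the allocation of treatments.

**(M.d)** Suppose that (4) holds and that each source other than the Mean has at least $\nu$ Residual degrees of freedom. There is a constant $C$, depending only on $k$ and $\omega$, such that $\Delta\le C/\nu$ for every treatment contrast $c$. If $\nu\ge C$, and $\hat\xi$ is the estimate defined in Section 6.1, then $T_{\hat\xi}$ is unbiased and, for all $\xi$ and all contrasts,
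$$
\mathrm{Var}(T_{\hat\xi})\le(1+C/\nu)\,v_\xi,\qquad \mathrm E(v_{\hat\xi}/v_\xi-1)^2\le C/\nu .
$$

## 4. Examples

In each example the information on $\tau_c$ lies in two sources, which give independent estimators $T_1$ and $T_2$ with variances $\gamma_1$ and $\gamma_2$. Put $w=\gamma_1/(\gamma_1+\gamma_2)$, and let $u_i$ be the derivative of $\log\gamma_i$ in the direction $h$. Then $T_\xi=(1-w)T_1+wT_2$, so
$$
h'A_\xi h=w(1-w)(u_1-u_2)^2 .
$$
The residuals split into independent groups, with a common variance in each. A group with $n$ degrees of freedom, whose log variance has derivative $u$, contributes $nu^2/2$ to $h'F_\xi h$.

**Example 1 (Symmetric balanced incomplete-block designs).** Here $p=1$, with $t$ treatments in $t$ blocks of size $s$, where $3\le s<t$. Let $T_1$ be the inter-block estimator and $T_2$ the intra-block estimator, and put $n=t-1$.

The Blocks stratum has no Residual degrees of freedom. The residuals consist of $n$ differences between the two kinds of estimator, each with variance $\gamma_1+\gamma_2$, and $\nu=t(s-2)+1\ge n$ intra-block contrasts, scaled to have variance $\gamma_2$. Hence
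$$
h'F_\xi h\ge\frac n2\bigl[u_2^2+\{u_2+w(u_1-u_2)\}^2\bigr]\ge\frac n4w^2(u_1-u_2)^2,\qquad \|h\|^2\ge\frac12(u_1-u_2)^2 .
$$
These give the upper bound in
$$
\sup_{0<w<1}\frac{w(1-w)}{1+nw^2/2}\ \le\ \Delta\ \le\ \sqrt{2/n},\tag{5}
$$
and perturbing only the Blocks component gives the lower bound. Thus $\Delta\asymp t^{-1/2}$, and (M.a) provides an estimator with $\mathcal L(T)=O(t^{-1/2}\log t)$.

REML followed by GLS does not achieve this. Let $m_1$ and $m_2$ be the mean squares of the two groups of residuals. When $m_1>m_2$, REML estimates $w$ by $1-m_2/m_1$. Fix $\gamma_2$ and let $\gamma_1\to0$. Then $w\to0$ and $v_\xi\to0$, but the estimate of $w$ has a positive limit on this event. So this procedure has $\mathcal L(T)\ge\Pr(F_{n,\nu}>1)$, where $F_{n,\nu}$ is a variance-ratio variable. This probability tends to $1/2$ as $t\to\infty$.

No estimator has $\mathrm E(T-\tau_c)^2/v_\xi$ bounded in this design. To see this, suppose that $T$ does, give $\mu$ a standard normal distribution on $\mathcal T$, and let $\gamma_1\to0$ with the other components fixed. Then $T-T_1\to0$ in mean square. Because Blocks has no Residual, the law of $Y$ converges in total variation to a nonsingular normal law. Hence $T=T_1$ almost everywhere. But $\gamma_1/v_\xi\to\infty$ as $\gamma_1\to\infty$, which is a contradiction.

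**Example 2 (Duplicated wheat measurements).** In Example 4 of [1], take $c$ in the source $\mathrm{Lines}_{\mathrm R}$. Table 4 of [1] shows that
$$
\gamma_1\propto\xi_{\mathrm{OIR}}+\eta_{\mathrm{BP}},\qquad \gamma_2\propto\xi_{\mathrm{OIRT}}+\eta_{\mathrm{BP}} .
$$
There are $24$ differences, and $96$ Residual degrees of freedom for $\gamma_2$. Each $u_i$ is a convex combination of two entries of $h$, one of which is shared, so again $(u_1-u_2)^2\le2\|h\|^2$. Therefore the upper bound in (5) holds with $n=24$.

So does the lower bound, as is seen by perturbing only $\xi_{\mathrm{OIR}}$ while $\eta_{\mathrm{BP}}\to0$ and $\eta_{\mathrm{BPS}}\to\infty$. Thus $0.10\le\Delta\le0.29$, although individual spectral components are inestimable in this experiment.

**Example 3 (Estimable components that do not suffice).** Two treatments are applied in $4b$ blocks of size two. There are $b$ blocks of type AA, $b$ of type BB and $2b$ of type AB. The Blocks and Plots strata each carry half of the information, and they have $4b-2$ and $4b-1$ Residual degrees of freedom.

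Suppose first that there is no second phase. At $w=1/2$, perturbing the Blocks component gives $h'A_\xi h=1/4$ and $h'F_\xi h\le2b$, so $\Delta\ge1/(8b+4)$. By (M.a) and (M.d), $\mathcal L^*\asymp\Delta\asymp1/b$. This is the first case of (M.c).

Now divide the plots into four classes of size $2b$, according to treatment and block type. In a second phase, measure each class in $m\ge2$ batches of $2b$ runs. Table 1 gives the decomposition.

*Table 1. Skeleton analysis of variance for Example 3, omitting the Mean.*

| runs tier | plots tier | d.f. | treatment d.f. | variance |
|---|---|---|---|---|
| Batches | Blocks | $2$ | 1 | $\xi_1+m\xi_3$ |
| | Plots | $1$ | 1 | $\xi_1+m\xi_4$ |
| | Residual | $4m-4$ | | $\xi_1$ |
| Runs[Batches] | Blocks | $4b-3$ | | $\xi_2+m\xi_3$ |
| | Plots | $4b-1$ | | $\xi_2+m\xi_4$ |
| | Residual | $4(m-1)(2b-1)$ | | $\xi_2$ |

All four components are estimable, and all four strata have many Residual degrees of freedom when $b$ and $m$ are large. However, take $\xi_3=\xi_4$, let $\xi_1\to0$ and $\xi_2\to\infty$, and perturb only $\xi_4$. Then $h'A_\xi h\to1/4$ and $h'F_\xi h\to1/8$, so $\Delta\ge2/9$. By (M.b), no estimator matches GLS, however large $b$ and $m$ are. In particular, condition (4) cannot be omitted from (M.d).

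## 5. Weights that serve many values of the components

### 5.1. Distance between residual distributions

Let $e^{x_1},e^{x_2},\dots$ be the eigenvalues of $\Sigma_\xi^{-1}\Sigma_\zeta$. Define $d(\xi,\zeta)\ge0$ by
$$
d(\xi,\zeta)^2=\sum_l\log\cosh\frac{x_l}2=\log\det\frac{\Sigma_\xi+\Sigma_\zeta}2-\frac12\log\det(\Sigma_\xi\Sigma_\zeta).
$$
We use four facts.

**(D.a)** The function $d$ satisfies the triangle inequality. This is the theorem of Sra [18] that the square root of the last expression is a metric on positive definite matrices.

**(D.b)** We have $\sum_l\min(x_l^2,|x_l|)\le9d^2$. Indeed, for $x>0$ the ratio $\log\cosh(x/2)/x^2$ decreases and $\log\cosh(x/2)/x$ increases, while $\log\cosh(1/2)>1/9$.

**(D.c)** Moving $\zeta$ along the line segment towards $\xi$ does not increase $d(\xi,\zeta)$, because every eigenvalue moves towards $1$.

**(D.d)** We have $\int(p_\xi p_\zeta)^{1/2}=\exp\{-d(\xi,\zeta)^2/2\}$, by direct integration.

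### 5.2. Two values of the components

The function $v$ is homogeneous and superadditive. The main step in the proof is that it is nearly additive on values that the residuals cannot separate well.

**(W.a)** For all $\xi$, $\zeta$ and $s>0$,
$$
v(\xi+s\zeta)-v(\xi)-s\,v(\zeta)\ \le\ 900k\Delta\{1+d(\xi,\zeta)^2\}\,v(\xi+s\zeta).
$$

To prove this, choose $K$ so that $\Sigma_\xi=I$ and $\Sigma_\zeta=\operatorname{diag}(e^{x_l})$. Write $a_\zeta-a_\xi=K\delta$. Put
$$
\psi(x)=\frac{e^x}{1+e^x},\qquad q_l(s)=\psi(x_l+\log s),\qquad W(s)=v(\xi+s\zeta).
$$
If $a=a_\xi+Kz$, then (1) gives
$$
a'(V_\xi+sV_\zeta)a=v_\xi+sv_\zeta+\sum_l\{z_l^2+se^{x_l}(z_l-\delta_l)^2\}.
$$
The minimum is at $z_l=q_l(s)\delta_l$, so
$$
W(s)=v_\xi+sv_\zeta+\sum_lq_l(s)\delta_l^2.\tag{6}
$$
Since $W$ is a minimum of affine functions with nonnegative coefficients, $W(s)$ is nondecreasing and $W(s)/s$ is nonincreasing.

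Apply (3) at the point $\xi+s\zeta$, with
$$
h_j=\frac{s\zeta_j}{\xi_j+s\zeta_j}-q,\qquad q=\psi(\log s).
$$
Then $\|h\|^2\le k$ and $H=sV_\zeta-q(V_\xi+sV_\zeta)$. The eigenvalues of $K'HK$ relative to $\Sigma_{\xi+s\zeta}$ are $q_l(s)-q$. At the minimizing $a$ we have $K'Ha=-z$, and $\Sigma_{\xi+s\zeta}^{-1}=\operatorname{diag}\{1-q_l(s)\}$. Hence (3) becomes
$$
\sum_lq_l(s)^2\{1-q_l(s)\}\delta_l^2\ \le\ \Delta W(s)\Bigl[k+\frac12\sum_l\{q_l(s)-q\}^2\Bigr].\tag{7}
$$

Assign each $l$ to an integer $m$ nearest to $x_l$, and call $m$ *occupied* if some $l$ is assigned to it. Let $b_m$ be the sum of $\delta_l^2$ over the indices assigned to $m$. At $s_m=e^{-m}$, each such index has $q_l^2(1-q_l)\ge1/12$. Therefore (7) gives
$$
b_m\le12\Delta W(s_m)(k+f_m),\qquad f_m=\frac12\sum_l\{\psi(x_l-m)-\psi(-m)\}^2 .
$$
For any $s$, these same indices satisfy $q_l(s)\le e^{1/2}\min(1,s/s_m)$. The monotonicity properties of $W$ show that $W(s_m)\min(1,s/s_m)\le W(s)$. Consequently,
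$$
\sum_lq_l(s)\delta_l^2\le20\Delta W(s)\sum_{m\text{ occupied}}(k+f_m).\tag{8}
$$

Put $D=\sum_l\min(x_l^2,|x_l|)$. Each occupied $m\ne0$ contributes at least $1/4$ to $D$, so at most $1+4D$ integers are occupied.

The derivative $\dot\psi$ is unimodal, with integral $1$ and maximum $1/4$. Hence $\sum_{m\in\mathbb Z}\dot\psi(y-m)\le5/4$ for every $y$, and so
$$
\sum_m|\psi(x-m)-\psi(-m)|\le\tfrac54|x| .
$$
Each term of this sum is at most $\min(1,|x|)$, so $\sum_mf_m\le D$. Thus the last sum in (8) is at most $k+5kD$. Now (6) and (D.b) give (W.a).

### 5.3. A ball of values

**(W.b)** Suppose that $\varepsilon=900k^2\Delta(1+4k^2r^2)\le1/2$. For every $\zeta$ there is a vector $b_\zeta$ in $\mathcal A$ such that
$$
(b_\zeta-a_\xi)'V_\xi(b_\zeta-a_\xi)\le2\varepsilon v_\xi\quad\text{whenever } d(\xi,\zeta)\le r .
$$

Let $B$ be this ball. Take $\xi^{(0)},\dots,\xi^{(k)}$ in $B$, not necessarily distinct, and positive numbers $s_0,\dots,s_k$. Let $\pi_m$ be the average of $\xi^{(0)},\dots,\xi^{(m)}$ with weights $s_0,\dots,s_m$. By (D.a) and (D.c),
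$$
d(\pi_m,\xi^{(m+1)})\le d(\pi_m,\xi^{(m)})+2r\le d(\pi_{m-1},\xi^{(m)})+2r .
$$
Hence $d(\pi_{m-1},\xi^{(m)})\le2kr$ for $m\le k$. Applying (W.a) $k$ times, and using homogeneity and $(1-\varepsilon/k)^k\ge1-\varepsilon$, we obtain
$$
(1-\varepsilon)\,v\Bigl(\sum_is_i\xi^{(i)}\Bigr)\le\sum_is_i\,v(\xi^{(i)}).\tag{9}
$$

Let $B_0$ be a finite subset of $B$, and let $N$ be the convex hull of the points $\xi/v_\xi$ for $\xi$ in $B_0$. The function $a'V_\theta a$ is convex in $a$ and linear in $\theta$, and $N$ is compact. So the minimax theorem [17] gives
$$
\min_{a\in\mathcal A}\ \max_{\xi\in B_0}\frac{a'V_\xi a}{v_\xi}=\max_{\theta\in N}v(\theta).
$$
By Carathéodory's theorem, each $\theta$ in $N$ is a convex combination of $k+1$ of the points $\xi/v_\xi$. By (9), the right-hand side is therefore at most $(1-\varepsilon)^{-1}$.

It follows that the compact sets $\{a\in\mathcal A:a'V_\xi a\le v_\xi/(1-\varepsilon)\}$, for $\xi$ in $B$, have the finite intersection property. By (1), any point common to all of them satisfies (W.b). In particular, $b_\zeta$ may be taken to minimize $\sup_{\xi\in B}a'V_\xi a/v_\xi$.

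## 6. Estimation in an arbitrary chain

### 6.1. REML on a grid

We use the method of nets due to Le Cam [13] and Birgé [2]. Fix a maximal set $\mathcal N$ of parameter values whose mutual distances are at least $1/10$.

**(E.a)** A ball of radius $r$ contains at most $C_k(1+r)^{3k}$ points of $\mathcal N$. Hence, for each $\alpha>0$, the sum $\sum_{\zeta\in\mathcal N}e^{-\alpha d(\xi,\zeta)^2}$ is bounded in terms of $k$ and $\alpha$ alone.

Let $\xi$ be the centre of the ball, and choose $K$ so that $\Sigma_\xi=I$. By (D.b), every $\zeta$ in the ball has $e^{-U}I\le\Sigma_\zeta\le e^UI$, where $U=1+9r^2$.

Put $S_j=K'V_jK$, ignoring those $j$ for which it is zero, and let $\|S_j\|$ be its operator norm. Define
$$
y_j=\max(\zeta_j\|S_j\|,\ e^{-U}/k).
$$
Then $y_j\le e^U$ and $\Sigma_\zeta\le\sum_jy_jS_j/\|S_j\|\le2\Sigma_\zeta$. Divide the ball into cells according to the integer parts of the $\log_2y_j$. There are at most $C_k(1+r)^{2k}$ cells. Any two matrices $\Sigma_\zeta$ from one cell are within a factor of $4$ of each other.

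Fix a matrix $\Sigma_*$ from a cell. On that cell, $d$ is within absolute constant factors of the Frobenius distance between the matrices $\Sigma_*^{-1/2}\Sigma_\zeta\Sigma_*^{-1/2}$, because $\log\cosh(x/2)\asymp(e^x-1)^2$ for $|x|\le\log4$. These matrices lie in a linear space of dimension at most $k$, and the cell has $d$-diameter at most $2r$. Comparison of volumes shows that the cell contains at most $C_k(1+r)^k$ points of $\mathcal N$. This proves (E.a).

Let $\hat\xi$ maximize $p_\zeta(K'Y)$ over $\zeta$ in $\mathcal N$, with ties broken by a fixed enumeration.

**(E.b)** The maximum exists almost surely. If the true value is $\xi$, then $\Pr(\hat\xi=\zeta)\le2e^{-d(\xi,\zeta)^2/8}$ for every $\zeta$ in $\mathcal N$.

Choose $\xi^\circ$ in $\mathcal N$ with $d(\xi,\xi^\circ)<1/10$. By Markov's inequality and (D.d), the event $p_\zeta\ge p_{\xi^\circ}$ has probability at most $e^{-d(\xi^\circ,\zeta)^2/2}$ under $p_{\xi^\circ}$. These bounds are summable, so almost surely only finitely many of the events occur. Thus the maximum exists.

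For the eigenvalues $e^{x_l}$ of $\Sigma_{\xi^\circ}^{-1}\Sigma_\xi$, fact (D.b) gives $\sum x_l^2\le0.09$, and so $\sum(e^{x_l}-1)^2\le0.13$. Hence
$$
\int p_\xi^2/p_{\xi^\circ}=\prod_l\{1-(e^{x_l}-1)^2\}^{-1/2}\le2 .
$$
By the Cauchy–Schwarz inequality, $\Pr(\hat\xi=\zeta)\le\sqrt2\,e^{-d(\xi^\circ,\zeta)^2/4}$ under $p_\xi$. Finally, $d(\xi^\circ,\zeta)^2\ge d(\xi,\zeta)^2/2-0.01$, which gives (E.b).

The residuals that determine $\hat\xi$ also enter the estimator of $\tau_c$. The following inequality allows for this dependence. Let $Z_\zeta$ be any centred normal variables indexed by $\mathcal N$. By the Cauchy–Schwarz inequality and (E.b),
$$
\mathrm EZ_{\hat\xi}^2\le\sum_\zeta\{\mathrm EZ_\zeta^4\,\Pr(\hat\xi=\zeta)\}^{1/2}\le\sqrt6\sum_\zeta\mathrm{Var}(Z_\zeta)\,e^{-d(\xi,\zeta)^2/16}.\tag{10}
$$

### 6.2. The estimator

If $\Delta=0$, then the derivative of $a_\xi$ vanishes everywhere. So GLS does not depend on $\xi$, and $\mathcal L^*=0$.

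Otherwise, put $r^2=16\log(1/\Delta)$ and define $\varepsilon$ as in (W.b). Then $\varepsilon\le C_k\Delta\log(e/\Delta)$. If $\varepsilon>1/2$, every estimator satisfies the upper bound in (M.a), because $\mathcal L\le1$. If $\varepsilon\le1/2$, use
$$
\hat T=b_{\hat\xi}'Y .
$$
Thus REML locates a ball of plausible values, and the weights minimize the worst variance ratio over that ball.

Put $Z_\zeta=(b_\zeta-a_\xi)'Y/\sqrt{v_\xi}$ if $d(\xi,\zeta)\le r$, and $Z_\zeta=0$ otherwise. These variables are centred, because $b_\zeta-a_\xi\in\mathcal T^\perp$. By (W.b), their variances are at most $2\varepsilon$. Results (E.a), (E.b) and (10) now give
$$
\mathrm E\min\{(\hat T-T_\xi)^2/v_\xi,1\}\le\Pr\{d(\xi,\hat\xi)>r\}+\mathrm EZ_{\hat\xi}^2\le C_k(e^{-r^2/16}+\varepsilon).
$$
Since $e^{-r^2/16}=\Delta$, this is the upper bound in (M.a).

## 7. Limits that apply to every estimator

### 7.1. Comparing two values of the components

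We use a two-point argument in the manner of Le Cam [13]. Fix $\xi$ and $\zeta$, with $x_l$ as in Section 5.1, and put
$$
g=\frac{(a_\zeta-a_\xi)'V_\xi(a_\zeta-a_\xi)}{v_\xi},\qquad \kappa=\frac12\sum_l(e^{-x_l}-1+x_l).
$$
Thus $\kappa$ is the Kullback–Leibler divergence $\int p_\xi\log(p_\xi/p_\zeta)$.

Give $\mu$ the centred normal distribution with variance $t$ in each direction of $\mathcal T$. Let $\Pi_\xi$ and $\Pi_\zeta$ be the resulting laws of $Y$, and let $\kappa_t$ be the corresponding divergence. Given $K'Y$, the projection of $Y$ onto $\mathcal T$ has, under either law, a mean that does not involve $t$ and a variance matrix $tI+O(1)$. By the chain rule for divergence, $\kappa_t\to\kappa$ as $t\to\infty$.

**(L.a)** For every $T$, at least one of the two expected losses, under $\Pi_\xi$ and under $\Pi_\zeta$, is at least
$$
2^{-8}\min\{g,\ e^{-4\kappa_t}gv_\xi/v_\zeta,\ e^{-4\kappa_t}\}.
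$$
Hence $\mathcal L^*$ is at least this quantity with $\kappa$ in place of $\kappa_t$.

We may assume that $g>0$. Let $E$ be the event $|T-T_\zeta|\ge\frac14\sqrt{gv_\xi}$. Under $\Pi_\xi$, the difference $T_\zeta-T_\xi$ is centred normal with variance $gv_\xi$. Its modulus exceeds $\frac12\sqrt{gv_\xi}$ with probability greater than $0.6$. So, if $\Pi_\xi(E)\le1/4$, the expected loss at $\xi$ is at least $0.35\min(g/16,1)$.

Suppose instead that $\Pi_\xi(E)>1/4$. Divergence does not increase when the data are reduced to the indicator of $E$, so
$$
\kappa_t\ge\tfrac14\log\{1/\Pi_\zeta(E)\}-\log2 .
$$
Thus $\Pi_\zeta(E)\ge e^{-4\kappa_t}/16$. On $E$, the loss at $\zeta$ is at least $\min\{gv_\xi/(16v_\zeta),1\}$. This proves (L.a).

### 7.2. The lower bound and the necessary condition

Suppose that $\Delta>0$. The largest eigenvalue of $A_\xi(F_\xi+I)^{-1}$ is at least $1/k$ times its trace. So there are $\xi$ and $h$ with
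$$
h'F_\xi h+\|h\|^2=\tfrac14,\qquad h'A_\xi h\ge\frac\Delta{8k}.
$$
Put $\zeta_j=\xi_j(1+h_j)$. Then $\frac12V_\xi\le V_\zeta\le\frac32V_\xi$, so $v_\zeta\le\frac32v_\xi$. Also,
$$
\kappa\le\frac12\sum_le^{-x_l}(e^{x_l}-1)^2\le\sum_l(e^{x_l}-1)^2=2h'F_\xi h\le\frac12 .
$$
By (2),
$$
gv_\xi=a_\xi'HM_\zeta V_\xi M_\zeta Ha_\xi\ge\tfrac23a_\xi'HM_\zeta Ha_\xi\ge\tfrac49a_\xi'HM_\xi Ha_\xi .
$$
Hence $g\ge\Delta/(18k)$. Now (L.a) gives $\mathcal L^*\ge\Delta/(2^8\cdot27e^2k)$, which completes the proof of (M.a).

The sufficiency in (M.b) follows from (M.a), since $(T_\xi-\tau_c)/\sqrt{v_\xi}$ is exactly standard normal. For necessity we use the idea of Hájek's convolution theorem [6].

Under the prior of Section 7.1 and the value $\xi$, let $\tilde\tau$ and $\tilde v$ be the posterior mean and variance of $\tau_c$. Then $\tilde\tau-\tau_c$ is normal with variance $\tilde v$ and is independent of $Y$. Moreover $\tilde v\to v_\xi$ as $t\to\infty$, and $\mathrm E(T_\xi-\tilde\tau)^2=v_\xi-\tilde v$.

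For each experiment in the sequence, take the pair $\xi,\zeta$ just constructed. Choose $t$ so large that $\kappa_t\le1$ and that, along the sequence, $\tilde v/v\to1$ at both members of the pair.

Suppose that $T$ has the uniform normal limit in (M.b). The same limit holds after averaging over $\mu$. The two terms in $T-\tau_c=(T-\tilde\tau)+(\tilde\tau-\tau_c)$ are independent, so the characteristic function of $(T-\tilde\tau)/\sqrt{v_\xi}$ tends to $1$. Hence the expected loss under $\Pi_\xi$ tends to zero. The same holds under $\Pi_\zeta$. By (L.a), $\Delta\to0$.

### 7.3. The logarithm

The ratio $\mathcal L^*/\Delta$ is already unbounded in Example 1. Let $\xi$ correspond to $(\gamma_1,\gamma_2)=(\gamma,1)$, and let $\zeta$ approach the value corresponding to $(0,1)$. In the limit, $g=\gamma$, $v_\zeta=0$ and $\kappa\le n\gamma^2/4$. Taking $\gamma^2=(\log n)/(4n)$ in (L.a) gives
$$
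\mathcal L^*\ge2^{-9}\sqrt{(\log n)/n}.
$$

The following model, with $k=2$, needs the whole logarithm. Let $m\ge8$, $\epsilon=e^{-21m^2}$ and $J=\{m+1,\dots,3m\}$. With independent standard normal variables $G_l$ and $G_l^*$, observe
$$
Y_l=\sqrt{\xi_1}\,G_l+\sqrt{\xi_2e^l}\,G_l^*\quad(1\le l\le4m),\qquad Y_0=\tau_c+\sqrt{\xi_1}\Bigl(G_0+\sqrt{\epsilon m}\sum_{l\in J}G_l\Bigr).
$$
Put $y=\log(\xi_1/\xi_2)$, $q_l=\psi(l-y)$ and $u=h_2-h_1$. Then
$$
T_\xi=Y_0-\sqrt{\epsilon m}\sum_J(1-q_l)Y_l,\qquad v_\xi=\xi_1\Bigl(1+\epsilon m\sum_Jq_l\Bigr),
$$
$$
h'A_\xi h\le\epsilon mu^2\sum_Jq_l(1-q_l),\qquad h'F_\xi h=\frac12\sum_{l=1}^{4m}(h_1+uq_l)^2 .
$$

If $m/2\le y\le7m/2$, then at least $m/4$ of the $q_l$ are below $1/3$, and at least $m/4$ are above $2/3$. Pairing them gives $h'F_\xi h\ge mu^2/144$, while $\sum q_l(1-q_l)\le5/4$. For all other $y$, we have $\sum_Jq_l(1-q_l)\le2me^{-m/2}$, while $\|h\|^2\ge u^2/2$. Since $A_\xi$ has rank one, $\Delta=O(\epsilon)$.

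Now take $\xi=(1,e^{-4m})$ and $\zeta=(s,1)$, and let $s\to0$. In the limit, $v_\zeta=0$ and
$$
gv_\xi=\epsilon m\sum_J(1-q_l)\ge\epsilon m^2,\qquad v_\xi\le2 .
$$
Also $0\le x_l\le l$ in the limit, so $\kappa\le5m^2$. Thus (L.a) gives $\mathcal L^*\ge2^{-9}\epsilon m^2$. This has order $\epsilon\log(1/\epsilon)$, and so it is at least a constant multiple of $\Delta\log(e/\Delta)$. This is the second case of (M.c).

## 8. Estimation in a chain which is nearly structure balanced

It remains to prove (M.d). In this section $C$ denotes a constant depending only on $k$ and $\omega$.

The constant vector is an eigenvector of every $V_\xi$, and it is orthogonal to $\mathcal A$ when $c$ is a contrast. We therefore work in its orthogonal complement and omit the Mean strata. Absorbing replications into the coefficients, write
$$
V=V_\xi=\sum_{i=1}^pB_i,\qquad B_i=\sum_{P\in\mathcal P_i}\sigma_PP .
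$$

### 8.1. The residuals control the whole variance matrix

Define $\Gamma_i$ on $\mathcal U_i$ by
$$
b'\Gamma_ib=\min\{a'(B_1+\dots+B_i)a:\ I_ia=b\}.\tag{11}
$$
Minimizing in stages gives $\Gamma_1=B_1$ and
$$
\Gamma_{i+1}=B_{i+1}+(I_{i+1}\Gamma_i^{-1}I_{i+1})^{-1},
$$
with inverses taken on the appropriate subspaces.

Put $\gamma_P=\sigma_P$ for $P$ in $\mathcal P_1$. For $Q$ in $\mathcal P_{i+1}$, put
$$
\gamma_Q=\sigma_Q+\Bigl(\sum_{P\in\mathcal P_i}\lambda_{PQ}/\gamma_P\Bigr)^{-1}.
$$
This iterates the formula of Section 2.2. By (4) and induction, with $\beta=\omega^{p-1}$,
$$
\beta^{-1}\sum_{P\in\mathcal P_i}\gamma_PP\ \le\ \Gamma_i\ \le\ \beta\sum_{P\in\mathcal P_i}\gamma_PP.\tag{12}
$$

Let $H=\sum_iH_i$, where $H_i=\sum_{P\in\mathcal P_i}h_P\sigma_PP$. Put
$$
\rho_i=\max_{P\in\mathcal P_i}|h_P|\sigma_P/\gamma_P,\qquad f=\{\operatorname{trace}(M_\xi HM_\xi H)/\nu\}^{1/2}.
$$
By (11) and (12), $|a'H_ia|\le\beta\rho_i\,a'Va$ for every $a$.

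Let $P$ attain the maximum defining $\rho_i$. As $b$ ranges over $\operatorname{Im}P\cap\mathcal U_{i+1}^\perp$, the minimizers $a$ in (11) form a subspace of $\mathcal U_{i+1}^\perp\subseteq\mathcal T^\perp$ of dimension at least $\nu$. On this subspace,
$$
a'Va\le\beta\gamma_P\|b\|^2,\qquad |a'H_ia|=\rho_i\gamma_P\|b\|^2,\qquad a'H_la=0\quad(l>i).
$$
Therefore
$$
|a'Ha|\ge\Bigl(\beta^{-1}\rho_i-\beta\sum_{l<i}\rho_l\Bigr)a'Va .
$$

If the coefficient in brackets is positive, then $a'Ha$ has constant sign on the subspace. By the Courant–Fischer theorem, at least $\nu$ eigenvalues of $K'HK$ relative to $\Sigma_\xi$ are then at least that large in modulus. In every case, therefore, the coefficient is at most $f$. Induction on $i$ gives $\sum_i\rho_i\le Cf$, and so
$$
|a'Ha|\le C\nu^{-1/2}\{\operatorname{trace}(M_\xi HM_\xi H)\}^{1/2}\,a'V_\xi a\quad\text{for all }a.\tag{13}
$$
Since $M_\xi\le V_\xi^{-1}$, it follows that $h'A_\xi h\le(C/\nu)\,h'F_\xi h$. Hence $\Delta\le C/\nu$.

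### 8.2. Treatment effects and their standard errors

Apply (13) along the segment from $\xi$ to $\zeta$, with $H=V_\zeta-V_\xi$, and write $d=d(\xi,\zeta)$. At position $t$ in $[0,1]$, the trace in (13) is $\sum_ly_l(t)^2$, where
$$
y_l(t)=\frac{e^{x_l}-1}{1+t(e^{x_l}-1)} .
$$
We have $\int_0^1|y_l(t)|\,dt=|x_l|$, and $|y_l(t)|\le2|x_l|$ when $|x_l|\le1$. Treating the indices with $|x_l|\le1$ and $|x_l|>1$ separately, (D.b) gives
$$
\int_0^1\Bigl\{\sum_ly_l(t)^2\Bigr\}^{1/2}dt\le6d+9d^2 .
$$
Integrating the derivative of $\log a'V_{\xi+t(\zeta-\xi)}a$ now yields
$$
e^{-U}V_\xi\le V_\zeta\le e^UV_\xi,\qquad U=C\nu^{-1/2}(d+d^2).
$$

Thus $|v_\zeta/v_\xi-1|\le Ue^U$. By (2),
$$
\mathrm{Var}(T_\zeta-T_\xi)\le e^{2U}a_\xi'HV_\xi^{-1}Ha_\xi\le U^2e^{4U}v_\xi .
$$
Once $\nu$ exceeds a constant depending on $k$ and $\omega$, we have $4U\le1+d^2/32$ for all $d$. Results (E.a), (E.b) and (10) then give
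$$
\mathrm E(T_{\hat\xi}-T_\xi)^2\le Cv_\xi/\nu,\qquad \mathrm E(v_{\hat\xi}/v_\xi-1)^2\le C/\nu .
$$

Finally, $\hat\xi$ is an even function of $K'Y$, so $T_{\hat\xi}-T_\xi$ is an odd function of $K'Y$. As in Kackar and Harville [10], it therefore has mean zero. It is also independent of $T_\xi$. This proves (M.d).

## 9. Discussion

The variance formula of Bailey and Brien describes the precision available when the spectral components are known. For normal responses and a bounded number of strata, the same precision is uniformly attainable without that knowledge exactly when $\Delta\to0$. The index depends only on the design and the effect of interest, so it can be examined before the experiment is run. Estimability of the components is not the deciding issue: it is not needed for (M.a), and in Example 3 it holds but does not help.

Results (M.a) and (M.b) apply to any normal variance-components model. If the canonical components are known to be nonnegative, the relationship matrices can be used as the $V_j$. The smaller parameter set excludes, for instance, the values at which REML fails in Example 1.

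There are three limitations. The known-variance formula of [1] needs only second moments, whereas our upper bounds need normality; we have not proved them under the randomization distribution alone. The constants have not been optimized, and we have not studied the cost of computing the weights $b_\zeta$, which depend on $c$. Finally, the whole logarithm is shown to be necessary for general linear models, but for designed experiments we have shown only that its square root is necessary.
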